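# On recovering a fractional Gaussian trajectory, up to symmetry, from its pathwise mean squared displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single particle tracking experiments are usually reported through the time-averaged mean squared displacement (MSD) of each tracer. We ask what this curve forgets about the path when all lags are kept. In $\mathbb R^d$, the curve is unchanged by translations and by separate orthogonal transformations of the even and odd parts of the path. For a class of Gaussian, stationary-increment processes with i.i.d. coordinates and known law, we show that nothing else is lost on the macroscopic scale: up to these symmetries, the rescaled path can be estimated consistently in the uniform norm from its MSD curve alone. This holds for every diffusion exponent $\alpha\in(0,2)$ when $d\le2$, for $\alpha>1/5$ when $d=3$, for $\alpha>3/7$ when $d=4$, and for $\alpha>1/2$ in every dimension. For continuously observed fractional Brownian motion in the same range, the recovery is almost surely exact. In particular, a one-dimensional fractional Brownian path is almost surely determined by its MSD curve up to translation, sign and time reversal.

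## 1 Introduction

Video microscopy can follow a single tracer particle, in a cell or in a complex fluid, over thousands of frames. Passive microrheology infers the mechanical properties of the medium from this motion (Mason and Weitz (1995)). The record $X(1),\dots,X(n)\in\mathbb R^d$ is usually summarized by its pathwise, or time-averaged, mean squared displacement (MSD)

$$\overline\mu_2(h)=\frac1{n-h}\sum_{j=1}^{n-h}|X(j+h)-X(j)|^2,\qquad h=1,\dots,n-1. \tag{1.1}$$

The slope of this curve on logarithmic axes estimates the diffusion exponent $\alpha$.

The distribution of (1.1) is well studied. See Qian et al. (1991) and Deng and Barkai (2009) for its moments, and Grebenkov (2011) and Andreanov and Grebenkov (2012) for its law at a given lag. Didier and Zhang (2017) obtained the joint limit at finitely many growing lags for fractional Gaussian processes. The limit is Gaussian for $\alpha\le3/2$, is of Rosenblatt type for $\alpha>3/2$, and has rank one for $\alpha\ge3/2$. In their simulations, discarding all but two lags barely affects the estimate of $\alpha$.

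These findings suggest that the curve consists of two parameters and redundant noise. They also prompt an inverse question, which to our knowledge has not been raised: *how much of the trajectory itself can be read from its MSD curve?*

Some information is certainly lost. Split the path into its even and odd parts about the middle of the observation window. The curve does not change if the path is translated, or if these two parts are subjected to separate orthogonal maps. When $d=1$, these operations are translation, change of sign and time reversal. One might expect to lose much more, since (1.1) provides $n-1$ numbers and the increments of the record have $d(n-1)$ coordinates.

Our main result (Theorem 3.1) states that nothing more is lost on the macroscopic scale. We consider Gaussian processes with stationary increments, i.i.d. coordinates and a known fractional spectral density, and we assume that $\alpha>\alpha_d$, where

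$$\alpha_1=\alpha_2=0,\qquad \alpha_3=\tfrac15,\qquad \alpha_4=\tfrac37,\qquad \alpha_d=\tfrac12\quad(d\ge5). \tag{1.2}$$

The rescaled path can then be estimated consistently from (1.1), up to the symmetries above. For fractional Brownian motion (fBm) observed in continuous time, the curve determines the path exactly, up to the same symmetries, with probability one (Corollary 3.2). Thus the question is answered for all exponents on the line and in the plane. We do not settle the case $d\ge3$, $\alpha\le\alpha_d$.

The source of the information can be seen for a smooth path on $[0,n]$, with an integral in place of the sum in (1.1):

$$\frac{d^2}{dh^2}\{(n-h)\overline\mu_2(h)\}=2\int_0^{n-h}\dot X(t)\cdot\dot X(t+h)\,dt-\frac d{dh}\big\{|X(h)-X(0)|^2+|X(n)-X(n-h)|^2\big\}. \tag{1.3}$$

Splittings of this kind, into an autocorrelation and end terms, are classical in fast MSD algorithms (Kneller et al. (1995)). We only observe the sum of the two terms. For a rough path, however, both are driven by the same high-frequency noise, and in the second one the noise is multiplied by the macroscopic path. We extract the path from the resulting dependence between nearby frequencies of the curve.

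The closest earlier work concerns phase retrieval. An autocorrelation generally does not determine a one-dimensional signal (Akutowicz (1956), Hofstetter (1964); see Bendory et al. (2017) for a survey). Beinert and Plonka (2018) show that additional knowledge of the moduli of the entries restores uniqueness for almost every finite complex signal, though not for every one. That is a finite-dimensional statement about scalar signals, with the two kinds of data given separately. Krapf et al. (2018, 2019) study which model parameters can be learned from the periodogram of one trajectory. Almost sure recovery of a Brownian path from a different summary, its signature, is due to Le Jan and Qian (2013). One of our two statistics borrows the old idea of restoring phases through triple correlations (Lohmann et al. (1983)). None of these works addresses recovery from the MSD.

Section 2 gives the assumptions, the symmetries and a Fourier expansion of the MSD curve. Section 3 states and discusses the recovery results, and Section 4 lists open questions. The proofs are in the Appendix.

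## 2 Preliminaries and assumptions

We write $H=\alpha/2$ and $I=[-1/2,1/2]$. For complex vectors, $a\cdot b=\sum_ja_jb_j$, without conjugation. Constants $C$ do not depend on $n$. The symbol $\mathcal O(a_n)$ denotes a random quantity whose $L^p$ norm is at most $C_pa_n$ for every $p<\infty$, uniformly in the frequency parameters involved. For polynomials of bounded degree in Gaussian variables, it suffices to check $p=2$ (Janson (1997), Theorem 5.10).

**Assumption (A1).** The process $X=(X^1,\dots,X^d)$ has continuous paths, and

$$X^j(t)=\int_{\mathbb R}(e^{itx}-1)\sqrt{g(x)}\,\widetilde B^j(dx),\qquad g(x)=\frac{q(x)}{|x|^{1+\alpha}},\qquad 0<\alpha<2.$$

The $\widetilde B^j$ are independent Hermitian Brownian measures with $E|\widetilde B^j(dx)|^2=dx$. The function $q\ge0$ is even, bounded and continuous, with $q(0)>0$.

**Assumption (A2).** We have $\alpha>\alpha_d$, as in (1.2). Equivalently,

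$$\alpha>\tfrac12\qquad\text{or}\qquad(2d-1)(1-\alpha)<4.$$

**Example 2.1.** A constant $q$ gives fBm with Hurst parameter $H$. The choice $q(x)=C/(a^2+x^2)$ gives the integrated fractional Ornstein–Uhlenbeck process. Compared with Didier and Zhang (2017), we require continuity of $q$ everywhere but no Hölder condition at the origin.

Since the increments are stationary, we may center the observation window at $0$. We treat two sampling schemes together.

- In *discrete time*, $\nu_n$ is counting measure on the $n$ points $-\frac{n-1}2,\dots,\frac{n-1}2$, the lags are $h=1,\dots,n-1$, and $\kappa(\lambda)=2\sin(\lambda/2)$.
- In *continuous time*, $\nu_n$ is Lebesgue measure on $[-n/2,n/2]$, the lags are $0<h<n$, and $\kappa(\lambda)=\lambda$.

In both cases, the *MSD curve* is the collection, over all lags, of

$$\overline\mu_2(h)=\frac1{n-h}\int 1_{\{t+h\le n/2\}}\,|X(t+h)-X(t)|^2\,\nu_n(dt).$$

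Let $\mathcal C$ be the space of continuous $u:I\to\mathbb R^d$ with $u(-1/2)=-u(1/2)$, under the uniform norm. The object to be recovered is the centered, rescaled path

$$U_n(t)=n^{-H}\Big\{X(nt)-\frac{X(n/2)+X(-n/2)}2\Big\},\qquad U_n\in\mathcal C.$$

Let $u_e$ and $u_o$ be the even and odd parts of $u$. The *orbit* of $u$ consists of the paths $Au_e+A'u_o$ with $A,A'\in O(d)$. The distance between orbits is

$$\rho(u,u')=\min_{A\in O(d)}\|u'_e-Au_e\|_\infty+\min_{A'\in O(d)}\|u'_o-A'u_o\|_\infty.$$

We also set

$$e_x(t)=e^{2ixt},\qquad \sigma(x)=\int_Ie_x=\frac{\sin x}x,\qquad \widehat u(x)=\int_Iu\,e_x,\qquad \Gamma_u(x,y)=\operatorname{Re}\big[\widehat u(x)\cdot\overline{\widehat u(y)}\big].$$

**Proposition 2.2.**

(i) *The MSD curve depends on $U_n$ only through its orbit.*

(ii) *If $u,u':I\to\mathbb R^d$ are continuous and $\Gamma_u=\Gamma_{u'}$, then $\rho(u,u')=0$.*

We next separate the macroscopic path from the high-frequency noise. Fix $c\in(0,1/4]$ such that $q>0$ on $[0,8c]$, and define

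$$L^j(t)=\int_{|x|\le c}\big(e^{itx}-\cos(nx/2)\big)\sqrt{g(x)}\,\widetilde B^j(dx),\qquad V^j(t)=\int_{|x|>c}e^{itx}\sqrt{g(x)}\,\widetilde B^j(dx).$$

The processes $L$ and $V$ are independent, $X-L-V$ is constant in time, and $u_n(t):=n^{-H}L(nt)$ belongs to $\mathcal C$. The process $V$ is stationary. Let $f$ be the spectral density of $V^j$ under the sampling scheme. This is $g1_{\{|x|>c\}}$ in continuous time, and the $2\pi$-periodization of that function, on $(-\pi,\pi]$, in discrete time. In both cases $f$ is even, bounded and integrable, and it is continuous and positive on $(c,8c)$.

The transform

$$\Phi_n(\lambda)=-\frac12\iint|X(t)-X(t')|^2e^{i\lambda(t-t')}\,\nu_n(dt)\,\nu_n(dt') \tag{2.1}$$

is a function of the MSD curve. It is the sum, or integral, of $-(n-h)\overline\mu_2(h)\cos(\lambda h)$ over the lags.

We examine $\Phi_n$ near the frequencies $\lambda_k=4\pi k/n$, $k\in\mathbb Z$, that lie in $[4c,5c]$. There are $N\sim cn/(4\pi)$ of them, and $k$ and $l$ will always range over these indices. For $x$ in a bounded set and $n$ large, define the observable quantity

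$$\Psi_k(x)=\frac1{2\pi nf(\lambda_k)}\Big\{\Phi_n(\lambda)-\frac{\overline\mu_2(n-1)\cos2x}{\kappa(\lambda)^2}\Big\},\qquad\lambda=\lambda_k+\frac{2x}n. \tag{2.2}$$

To describe it, for continuous $\phi:I\to\mathbb C$ put

$$\xi^j_k(\phi)=\frac1{\sqrt{2\pi nf(\lambda_k)}}\int\phi(t/n)\,e^{i\lambda_kt}\,V^j(t)\,\nu_n(dt).$$

For $u\in\mathcal C$, let $b=2u(1/2)$ and $w_x=2u\sin x-ib\cos x$, and set

$$Z_k(x)=\big(\xi_k^j(e_x)\big)_{j\le d}\in\mathbb C^d,\qquad W_k(x;u)=2\operatorname{Re}\sum_{j=1}^d\xi^j_k(w^j_xe_x). \tag{2.3}$$

Finally, let

$$\varepsilon=n^{(\alpha-1)/2},\qquad\varepsilon_k=\frac{\varepsilon}{\kappa(\lambda_k)\sqrt{2\pi f(\lambda_k)}}.$$

The ratios $\varepsilon_k/\varepsilon$ are bounded away from $0$ and $\infty$.

**Proposition 2.3.** *Suppose (A1) holds.*

(i) *The laws of $u_n$ are tight in $\mathcal C$, $\|u_n\|_\infty=\mathcal O(1)$, and $\|U_n-u_n\|_\infty\to0$ in probability.*

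(ii) *Uniformly in $k$ and in $x$ in bounded sets, $Z_k(x)$ and $W_k(x;u_n)$ are $\mathcal O(1)$, and*

$$\Psi_k(x)=|Z_k(x)|^2-\varepsilon_kW_k(x;u_n)+\mathcal O\big(n^{-1/2}(1+\varepsilon)\big). \tag{2.4}$$

By part (i) and dominated convergence of the covariances, $U_n$ converges in law to a nondegenerate fBm, centered at the midpoint of its endpoints. Thus the target of the estimation remains random and of order one.

## 3 The recovery of the sample path from the MSD curve

**Theorem 3.1.** *Suppose (A1) and (A2) hold. In either sampling scheme, there are estimators $\widehat U_n\in\mathcal C$, which are Borel functions of the MSD curve and otherwise depend only on the law of $X$, such that*

$$\rho(\widehat U_n,U_n)\to0\quad\text{in probability},\qquad n\to\infty.$$

By Proposition 2.2(i), the orbit is the most that any function of the curve can identify. Under self-similarity, the theorem becomes an exact statement on a fixed time interval.

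**Corollary 3.2.** *Let $X$ be a $d$-dimensional fBm with $2H>\alpha_d$, observed continuously on $I$, and let $U=X-\frac12\{X(1/2)+X(-1/2)\}$.*

(i) *There is a Borel set $\Omega\subset\mathcal C$ with $P(U\in\Omega)=1$ such that two paths in $\Omega$ have the same MSD curve if and only if they lie in the same orbit.*

(ii) *The conditional law of $U$ given its MSD curve is the uniform law on its orbit, that is, the image of Haar measure on $O(d)\times O(d)$.*

For $d=1$, the orbit consists of the four paths $\pm U(\pm t)$. For $d\ge2$, the curve gives the exact shapes of the even and odd parts. Apart from an overall isometry, it forgets a single orthogonal matrix, namely their relative orientation.

The estimators are built from one of two families of statistics. When $\alpha>1/2$, we use the triple correlations

$$T_n(\mathbf x)=\frac1N\sum_k\varepsilon_k^{-2}\Big\{\prod_{i=1}^3\big(\Psi_k(x_i)-d\big)-m_k\Big\},\qquad\mathbf x\in\mathbb R^3, \tag{3.1}$$

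where $m_k=E\prod_{i=1}^3(|Z_k(x_i)|^2-d)$ is deterministic. The path enters the product through terms with two factors $W$ and one factor $|Z|^2$. These have size $\varepsilon^2$, which exceeds the sampling error $n^{-1/2}(1+\varepsilon)^3$ exactly when $1/2<\alpha<2$.

When $\alpha\le1/2$, this signal is too weak, and we use the positivity of the leading term in (2.4). A negative value of $\Psi_k$ exposes the small term that carries the path. For a compact interval $J$ and $\mathbf y=(y_1,\dots,y_r)$ with $r\in\{0,1,2\}$, let

$$S_n(J,\mathbf y)=\frac1N\sum_k\varepsilon_k^{-d-1}\int_J\big(-\Psi_k(x)\big)_+\,dx\ \prod_{i=1}^r\Psi_k(y_i). \tag{3.2}$$

Informally, $\Psi_k$ becomes negative when the curve $Z_k$ in $\mathbb R^{2d}$ passes within about $\sqrt\varepsilon$ of the origin. This happens for about $n\varepsilon^{d-1/2}$ values of $k$, a number that diverges exactly when $(2d-1)(1-\alpha)<4$.

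**Remark 3.3.** The null set in Corollary 3.2 cannot be dropped. Let $P(z)=1+z-z^2$. The polynomials $P(z)P(z^3)$ and $z^2P(1/z)P(z^3)$ have the same modulus on the unit circle. Hence their coefficient sequences

$$(1,1,-1,1,1,-1,-1,-1,1)\qquad\text{and}\qquad(-1,1,1,-1,1,1,1,-1,-1)$$

have the same autocorrelation. Use each sequence as the signs of nine consecutive copies of the arch $\sin\pi t$, $0\le t\le1$. The resulting continuous paths have equal squares and equal autocorrelations, and therefore equal MSD curves. They are not related by a change of sign or a time reversal.

**Remark 3.4.** In discrete time, Theorem 3.1 remains true if the recorded positions carry i.i.d. $N(0,s^2\mathrm{Id})$ localization errors, independent of $X$, with $s$ known. It suffices to add the errors to $V$ in the analysis of (2.1). This adds $s^2/(2\pi)$ to $f$ and preserves all the properties of $f$ that are used.

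## 4 Conclusion

Under (A1) and (A2), the full MSD curve retains the macroscopic trajectory, up to translation and the action of $O(d)\times O(d)$. The information lies in the fine fluctuations of the curve, and our statistics use all lags, including the long ones that are usually discarded.

Three questions remain. We do not know whether the thresholds $\alpha_d$ are sharp for $d\ge3$. The last step of our construction uses compactness and gives no rate of convergence. We also have not determined how much of the path survives when only part of the curve is kept.

## Appendix A. Proofs for Section 2

**Proof of Proposition 2.2.** (i) The curve is invariant under translation, so it is a function of $U_n$. It is the average of $|X(t+h/2)-X(t-h/2)|^2$ over a set of midpoints $t$ that is symmetric about $0$. This increment is odd in $t$ for an even path, and even in $t$ for an odd path. The cross term therefore vanishes, as in the usual splitting of centrosymmetric forms (Cantoni and Butler (1976)). The curve is thus the sum of the curves of the even and odd parts, and each of these is invariant under $O(d)$.

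(ii) We have

$$\Gamma_u(x,y)=\iint_{I^2}u_e(s)\cdot u_e(t)\cos2xs\,\cos2yt\,ds\,dt+\iint_{I^2}u_o(s)\cdot u_o(t)\sin2xs\,\sin2yt\,ds\,dt.$$

The first term is even in $y$ and the second is odd, so $\Gamma_u$ determines both. By Fourier uniqueness, it determines the kernels $u_e(s)\cdot u_e(t)$ and $u_o(s)\cdot u_o(t)$. Two families of vectors in $\mathbb R^d$ with the same inner products differ by an orthogonal map. $\square$

**Proof of Proposition 2.3.** (i) Since $q$ is bounded, $E|u_n(t)-u_n(t')|^2\le C|t-t'|^\alpha$. Gaussianity, Kolmogorov's criterion and the centering give tightness and the moment bound. Likewise, $\sup_{[0,1]}|V|$ has all moments. By stationarity, $\sup_{|t|\le n/2}|V(t)|$ has $L^p$ norm at most $C_pn^{1/p}$. Take $p>1/H$ and use $\|U_n-u_n\|_\infty\le2n^{-H}\sup_{|t|\le n/2}|V(t)|$.

(ii) Let $\lambda\in[3c,6c]$, $\theta=n\lambda/2$ and $\kappa=\kappa(\lambda)$. Write $\mathcal F\phi=\int\phi(t)e^{i\lambda t}\nu_n(dt)$ and

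$$D(y)=\int e^{iyt}\nu_n(dt)=\frac{2\sin(ny/2)}{\kappa(y)}.$$

Expanding the square in (2.1) gives

$$\Phi_n(\lambda)=|\mathcal F(L+V)|^2-\frac{2\sin\theta}\kappa\operatorname{Re}\mathcal F\big(|L+V|^2\big). \tag{A.1}$$

*Terms in $V$.* Since $f$ is bounded, Parseval's identity gives

$$E\Big|\int\phi\,V^j\,d\nu_n\Big|^2\le C\int|\phi|^2\,d\nu_n \tag{A.2}$$

for deterministic $\phi$. In particular, $\mathcal FV=\mathcal O(\sqrt n)$ and $Z_k(x)=\mathcal O(1)$. Conditioning on $L$ and using part (i) gives $W_k(x;u_n)=\mathcal O(1)$.

The mean of $\mathcal F(|V|^2)$ is a constant multiple of $D(\lambda)$, which is bounded. Its variance is at most $2d\iint\{EV^1(t)V^1(t')\}^2\nu_n(dt)\nu_n(dt')\le Cn\int f^2$. Hence $\mathcal F(|V|^2)=\mathcal O(\sqrt n)$.

*Terms in $L$.* Define

$$\mathcal R\phi=\mathcal F\phi-\frac{\phi(n/2)e^{i\theta}-\phi(-n/2)e^{-i\theta}}{i\kappa}.$$

For $|x|\le2c$,

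$$\mathcal R(e^{ix\,\cdot})=2\sin(\theta+nx/2)\,p(x),\qquad p(x)=\frac1{\kappa(\lambda+x)}-\frac1{\kappa(\lambda)}.$$

Here $p(0)=0$, and $p$ has two uniformly bounded derivatives because $\lambda+x\in[c,8c]$.

Put $\ell_x(t)=e^{itx}-\cos(nx/2)$ for $|x|\le c$. Then $|\mathcal R\ell_x|\le C|x|$. Since $\int_{|x|\le c}x^2g<\infty$, we obtain $\mathcal RL=\mathcal O(1)$.

Next, $p(x+y)=p(x)+p(y)+O(|xy|)$. The addition formula for the sine yields

$$K(x,y):=\mathcal R(\ell_x\ell_y)=2p(x)\cos\Big(\theta+\frac{nx}2\Big)\sin\frac{ny}2+2p(y)\cos\Big(\theta+\frac{ny}2\Big)\sin\frac{nx}2+O(|xy|).$$

The variable $\mathcal R((L^j)^2)$ has mean $\int K(x,-x)g(x)\,dx$ and variance $2\iint|K(x,y)|^2g(x)g(y)\,dx\,dy$, with integrals over $[-c,c]$. We have $\int\sin^2(nx/2)g(x)\,dx\le Cn^{2H}$. So the variance is at most $Cn^{2H}$ and, by Cauchy–Schwarz, the mean is at most $Cn^H$ in modulus. Thus $\mathcal R(|L|^2)=\mathcal O(n^H)$.

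Let $\Delta=2L(n/2)=-2L(-n/2)$, so that $\Delta=\mathcal O(n^H)$. We have shown that

$$\mathcal FL=-\frac{i\Delta\cos\theta}\kappa+\mathcal O(1),\qquad\mathcal F(|L|^2)=\frac{|\Delta|^2\sin\theta}{2\kappa}+\mathcal O(n^H).$$

*Conclusion.* Substitution in (A.1) gives

$$\Phi_n(\lambda)=\frac{|\Delta|^2\cos2\theta}{\kappa^2}+|\mathcal FV|^2-\frac2\kappa\operatorname{Re}\mathcal F\big[(2L\sin\theta-i\Delta\cos\theta)\cdot V\big]+\mathcal O(\sqrt n+n^H).$$

Every displacement that enters $\overline\mu_2(n-1)$ equals $\Delta+\mathcal O(1)$, so $\overline\mu_2(n-1)=|\Delta|^2+\mathcal O(n^H)$. Now take $\lambda=\lambda_k+2x/n$, so that $\theta=2\pi k+x$, and divide by $2\pi nf(\lambda_k)$. Replacing $\kappa(\lambda)$ by $\kappa(\lambda_k)$ in the term containing $W_k$ costs $\mathcal O(\varepsilon/n)$. This proves (2.4). $\square$

## Appendix B. Proofs for Section 3

**Proof of Theorem 3.1.** If $\alpha>1/2$, list the statistics (3.1) with rational parameters. Otherwise, list the statistics (3.2) with rational $\mathbf y$ and rational endpoints of $J$. This gives a random element $\mathbf T_n$ of $\mathbb R^{\mathbb N}$ that is a Borel function of the curve. Entries not yet defined for a given $n$ are set to $0$.

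Let $d_*$ metrize the product topology. Proposition C.4 or C.5 provides a continuous map $\boldsymbol\tau:\mathcal C\to\mathbb R^{\mathbb N}$ such that

$$d_*(\mathbf T_n,\boldsymbol\tau(u_n))\to0\ \text{ in probability},\qquad\boldsymbol\tau(u)=\boldsymbol\tau(u')\ \Longrightarrow\ \rho(u,u')=0. \tag{B.1}$$

Rational parameters suffice for the implication because the limits are continuous in the parameters.

Fix $\delta>0$. By tightness, there is a compact $\mathcal K\subset\mathcal C$ with $P(u_n\in\mathcal K)\ge1-\delta$ for all $n$. By compactness and (B.1), there is $\eta>0$ such that, for $u,u'\in\mathcal K$,

$$d_*(\boldsymbol\tau(u),\boldsymbol\tau(u'))<\eta\ \Longrightarrow\ \rho(u,u')<\delta.$$

Choose a finite set $\mathcal K'\subset\mathcal K$ whose image is $\eta/4$-dense in $\boldsymbol\tau(\mathcal K)$. Let $\widehat U_n^\delta$ be the first element of $\mathcal K'$ whose image is nearest to $\mathbf T_n$.

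Suppose that $u_n\in\mathcal K$ and $d_*(\mathbf T_n,\boldsymbol\tau(u_n))<\eta/4$. Then $d_*(\mathbf T_n,\boldsymbol\tau(\widehat U_n^\delta))<\eta/2$, and so $\rho(\widehat U_n^\delta,u_n)<\delta$. Therefore

$$\limsup_nP\big(\rho(\widehat U^\delta_n,u_n)\ge\delta\big)\le\delta.$$

Let $\delta=\delta(n)\to0$ slowly enough, and apply Proposition 2.3(i). $\square$

**Proof of Corollary 3.2.** For each $n$, the process $n^HX(\cdot/n)$ is an fBm with the same law as $X$. Its MSD curve on $[-n/2,n/2]$ is a rescaling of the curve of $X$ on $I$, and its centered, rescaled path is $U$.

Theorem 3.1 thus gives Borel functions $\widehat U_n$ of this one curve with $\rho(\widehat U_n,U)\to0$ in probability. Pass to an almost surely convergent subsequence, and let $\Omega$ be the set of paths for which it converges to the correct orbit. Two paths in $\Omega$ with the same curve have the same estimators, and hence the same orbit. The converse is Proposition 2.2(i). This proves (i).

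It also shows that the curve and the orbit generate the same $\sigma$-field, up to null sets. Since $U(-\,\cdot)$ has the law of $U$, the Gaussian processes $U_e$ and $U_o$ are uncorrelated, and hence independent. Each has an $O(d)$-invariant law. The law of $U$ is therefore invariant under $O(d)\times O(d)$, so its conditional law given the orbit is uniform. $\square$

## Appendix C. Auxiliary results

Assumption (A1) is in force throughout. Let $\xi^1,\dots,\xi^d$ be independent circular complex Gaussian white noises on $I$, so that

$$E\,\xi^j(\phi)\overline{\xi^j(\psi)}=\int_I\phi\overline\psi,\qquad E\,\xi^j(\phi)\xi^j(\psi)=0. \tag{C.1}$$

Define $Z(x)$ and $W(x;u)$ by (2.3), with $\xi^j$ in place of $\xi^j_k$. The next three lemmas are proved in Appendix D.

**Lemma C.1.** *Let $\mathcal A$ be a compact set of continuous functions $I\to\mathbb C$.*

(i) *For continuous $\phi$ and complex $a_k$, we have $E|\sum_ka_k\xi_k^j(\phi)|^2\le C\|\phi\|_\infty^2\sum_k|a_k|^2$.*

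(ii) *The moments $E\xi_k^j(\phi)\overline{\xi_k^j(\psi)}$ and $E\xi_k^j(\phi)\xi_k^j(\psi)$ converge to those in (C.1), uniformly in $k$ and in $\phi,\psi\in\mathcal A$.*

(iii) *For each $\delta>0$ there is $C_\delta$ such that, for every $k$, all but at most $C_\delta$ indices $l$ satisfy*

$$\sup_{\phi,\psi\in\mathcal A}\Big\{\big|E\xi_k^j(\phi)\overline{\xi_l^j(\psi)}\big|+\big|E\xi_k^j(\phi)\xi_l^j(\psi)\big|\Big\}\le\delta.$$

**Lemma C.2.** *Let $\alpha<1$, let $J$ be a compact interval, and let $\Xi=\mathcal O(1)$ be nonnegative. The variable $\Xi$ may depend on $k,x,x'$ and need not be independent of $V$. For every $\delta>0$ and all large $n$, uniformly in $k$ and $x\in J$,*

$$E\big[\Xi\,1_{\{|Z_k(x)|^2\le\varepsilon\Xi\}}\big]\le C_\delta\,\varepsilon^{d-\delta}, \tag{C.2}$$

$$\iint_{J^2}E\big[\Xi\,1_{\{|Z_k(x)|^2\le\varepsilon\Xi,\ |Z_k(x')|^2\le\varepsilon\Xi\}}\big]\,dx\,dx'\le C_\delta\,\varepsilon^{d+1/2-\delta}. \tag{C.3}$$

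**Lemma C.3.** *Let $m\in\{1,2\}$. Let $(Z_1,\dots,Z_m,W_1,\dots,W_m,Y)$ be a centered Gaussian vector with $Z_i\in\mathbb C^d$ and $W_i\in\mathbb R$, and with covariance $\Sigma$ as a real vector. Suppose that $\mathbf Z=(Z_1,\dots,Z_m)$ has a density $p_\Sigma$, and let $P$ be a polynomial. As $t_1,\dots,t_m\downarrow0$,*

$$E\Big[P(Y)\prod_{i=1}^mt_i^{-d-1}\big(t_iW_i-|Z_i|^2\big)_+\Big]\to p_\Sigma(0)\Big(\frac{\pi^d}{(d+1)!}\Big)^mE\Big[P(Y)\prod_{i=1}^m(W_i)_+^{d+1}\,\Big|\,\mathbf Z=0\Big].$$

*The convergence is locally uniform over such $\Sigma$, and the limit is continuous in $\Sigma$.*

To describe the limit of (3.1), put

$$\chi(x,z)=\int_Iw_xe_{x-z}=2\,\widehat u(x-z)\sin x-ib\,\sigma(x-z)\cos x,\qquad G(x,y;z)=\operatorname{Re}\big[\chi(x,z)\cdot\overline{\chi(y,z)}\big],$$

$$\tau(u;\mathbf x)=2\{G(x_1,x_2;x_3)+G(x_2,x_3;x_1)+G(x_3,x_1;x_2)\}.$$

The function $\tau$ is jointly continuous in $u$ and $\mathbf x$.

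**Proposition C.4.** *Let $1/2<\alpha<2$.*

(i) *For each $\mathbf x$, $T_n(\mathbf x)-\tau(u_n;\mathbf x)\to0$ in probability.*

(ii) *The function $\tau(u;\cdot)$ determines the orbit of $u\in\mathcal C$.*

*Proof.* (i) Let $\delta_n=n^{-1/2}\varepsilon^{-2}(1+\varepsilon)^3$. It has order $n^{1/2-\alpha}$ for $\alpha\le1$ and order $n^{\alpha/2-1}$ for $\alpha\ge1$, so $\delta_n\to0$.

Write $Q_i=|Z_k(x_i)|^2-d$ and $W_i=W_k(x_i;u)$, and set

$$T_n^*(u)=\frac1N\sum_k\varepsilon_k^{-2}\Big\{\prod_{i=1}^3(Q_i-\varepsilon_kW_i)-m_k\Big\}.$$

By (2.4), $T_n(\mathbf x)=T_n^*(u_n)+\mathcal O(\delta_n)$. The sequence $u_n$ is tight and independent of $V$. It therefore suffices to prove that $T_n^*(u)\to\tau(u;\mathbf x)$ in $L^2$, uniformly over deterministic $u$ in compact sets.

To compute the mean, expand the product. The term $Q_1Q_2Q_3$ has mean $m_k$. The terms with one or three factors $W$ are odd in $V$ and have mean zero. For the remaining terms, Wick's formula gives

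$$E[Q_3W_1W_2]=EQ_3\,E[W_1W_2]+2\operatorname{Re}\sum_jE\big[W_1\overline{Z_k^j(x_3)}\big]\,\overline{E\big[W_2\overline{Z_k^j(x_3)}\big]}.$$

By Lemma C.1(ii), this converges uniformly to $2G(x_1,x_2;x_3)$. Hence $ET_n^*(u)\to\tau(u;\mathbf x)$ uniformly.

For the variance, view the array $(Z_k(x_i),W_k(x_i;u))_{k,i}$ as a real Gaussian vector $\zeta$. By Lemma C.1(i), its covariance is at most $C\,\mathrm{Id}$. The Gaussian Poincaré inequality (Boucheron et al. (2013), Theorem 3.20) then gives $\operatorname{Var}F(\zeta)\le C\,E|\nabla F(\zeta)|^2$ for polynomials $F$. The $k$th summand of $T_n^*(u)$ involves only the $k$th block of $\zeta$, and its gradient is $\mathcal O(\varepsilon^{-2}(1+\varepsilon)^3)$. Thus $\operatorname{Var}T_n^*(u)\le C\delta_n^2\to0$.

(ii) Let $\beta(x)=b\cdot\operatorname{Im}\widehat u(x)$. Then

$$\begin{aligned}G(x,y;z)={}&4\sin x\sin y\ \Gamma_u(x-z,y-z)+\cos x\cos y\ \sigma(x-z)\sigma(y-z)|b|^2\\&-2\sin x\cos y\ \sigma(y-z)\beta(x-z)-2\cos x\sin y\ \sigma(x-z)\beta(y-z).\end{aligned}$$

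First, $\tau(u;0,0,0)=6|b|^2$ determines $|b|^2$. Next,

$$\tau(u;x,0,0)=-8\beta(x)\sin x+2\sigma(x)\{2\cos x+\sigma(x)\}|b|^2$$

determines $\beta$ on a dense set, and hence everywhere. Finally, $\tau(u;x,y,0)$ equals $8\sin x\sin y\,\Gamma_u(x,y)$ plus terms that involve $u$ only through $\beta$ and $|b|^2$. By continuity, $\Gamma_u$ is determined. Apply Proposition 2.2(ii). $\square$

The limit of (3.2) is expressed through

$$M(u;x,\mathbf y)=\frac1{(d+1)!}\,E\Big[W(x;u)_+^{d+1}\prod_{i=1}^r|Z(y_i)|^2\,\Big|\,Z(x)=0\Big].$$

By Lemma C.3, $M$ is jointly continuous in its arguments.

**Proposition C.5.** *Let $0<\alpha<1$ and $(2d-1)(1-\alpha)<4$.*

(i) *For each $J$ and $\mathbf y$, $S_n(J,\mathbf y)-\int_JM(u_n;x,\mathbf y)\,dx\to0$ in probability.*

(ii) *The integrals $\int_JM(u;x,\mathbf y)\,dx$, over all $J$ and all $\mathbf y$ with $r\le2$, determine the orbit of $u\in\mathcal C$.*

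*Proof.* (i) Set

$$F_k(x)=\varepsilon_k^{-d-1}\big(\varepsilon_kW_k(x;u)-|Z_k(x)|^2\big)_+\prod_{i=1}^r|Z_k(y_i)|^2,\qquad S_n^*(u)=\frac1N\sum_k\int_JF_k(x)\,dx.$$

*Removing the remainder.* Take $u=u_n$. The remainder in (2.4) is now $\mathcal O(\varepsilon n^{-H})$. Hence $(-\Psi_k(x))_+$ and $(\varepsilon_kW_k(x;u_n)-|Z_k(x)|^2)_+$ are both $\mathcal O(\varepsilon)$, and they differ by $\mathcal O(\varepsilon n^{-H})$. Both vanish unless $|Z_k(x)|^2\le\varepsilon\Xi$, for a suitable $\Xi=\mathcal O(1)$. Also, $\Psi_k(y_i)=|Z_k(y_i)|^2+\mathcal O(\varepsilon)$.

After enlarging $\Xi$, the integrands of $S_n$ and $S_n^*(u_n)$ therefore differ by at most

$$\varepsilon^{-d}(n^{-H}+\varepsilon)\,\Xi\,1_{\{|Z_k(x)|^2\le\varepsilon\Xi\}}.$$

By (C.2), $E|S_n(J,\mathbf y)-S_n^*(u_n)|\le C_\delta(n^{-H}+\varepsilon)\varepsilon^{-\delta}$, which tends to $0$ for small $\delta$. As in Proposition C.4, it remains to prove $L^2$ convergence of $S_n^*(u)$, uniformly over deterministic $u$ in a compact set. The functions $e_x$, $e_{y_i}$ and $w_x^je_x$, with $x\in J$, then form a compact set $\mathcal A$.

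*First moment.* The density of $Z(x)$ at the origin is $\pi^{-d}$. Lemma C.1(ii) and Lemma C.3 with $m=1$ give $EF_k(x)\to M(u;x,\mathbf y)$, uniformly in $k$, $x$ and $u$.

*Second moment.* Fix a small $\delta>0$. Call $(k,l)$ regular if the bound in Lemma C.1(iii) holds. For such a pair, consider the Gaussian variables that enter $F_k(x)$ and $F_l(x')$. Their joint covariance is within $C\delta+o(1)$ of the covariance of two independent limiting blocks. These limiting covariances range over a compact set on which Lemma C.3 applies with $m=2$. Consequently,

$$\big|E[F_k(x)F_l(x')]-M(u;x,\mathbf y)M(u;x',\mathbf y)\big|\le\omega(\delta)+o(1)$$

uniformly over regular pairs, where $\omega(\delta)\to0$ as $\delta\to0$.

There are at most $C_\delta N$ other pairs. For any $\delta'>0$, (C.3) gives

$$E\Big(\int_JF_k(x)\,dx\Big)^2\le C_{\delta'}\,\varepsilon^{-2d}\,\varepsilon^{d+1/2-\delta'}.$$

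By Cauchy–Schwarz, the other pairs contribute at most $C_{\delta,\delta'}\,n^{-1}\varepsilon^{1/2-d-\delta'}$ to $E[S_n^*(u)^2]$. This tends to $0$ for small $\delta'$, because

$$n\varepsilon^{d-1/2}=n^{1-(2d-1)(1-\alpha)/4}$$

is a positive power of $n$. Letting $n\to\infty$ and then $\delta\to0$ shows that $E[S_n^*(u)^2]\to(\int_JM\,dx)^2$ uniformly. Together with the first moment, this proves (i).

(ii) By continuity, the integrals determine $M$ itself. Take $x=\pi/2$, so that $w_x=2u$, and write $y_i=\pi/2+s_i$. Multiplying all test functions by $e_{-\pi/2}$ preserves the law of the white noise. Conditioning on $\xi^j(1)=0$ for all $j$ then replaces each test function $\phi$ by $\phi-\int_I\phi$.

Thus, with $v=u-\int_Iu$, the conditioned variables can be written as

$$W=4\operatorname{Re}\sum_j\xi^j(v^j),\qquad Z_i^j=\xi^j\big(e_{s_i}-\sigma(s_i)\big).$$

They satisfy $\operatorname{Var}W=8\|v\|_2^2$ and

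$$EZ_i^j\overline{Z_{i'}^j}=R_{ii'}:=\sigma(s_i-s_{i'})-\sigma(s_i)\sigma(s_{i'}).$$

Denote the values of $M$ for $r=0,1,2$ by $M_0$, $M_1(s)$ and $M_2(s_1,s_2)$. The number $M_0$ is a fixed positive multiple of $\|v\|_2^{d+1}$, so it determines $\|v\|_2$. If $v=0$, then $u=0$ and we are done. Otherwise, put

$$\gamma=\frac W{\sqrt8\,\|v\|_2},\qquad a_i=E[\gamma Z_i]=\frac{\widehat v(s_i)}{\sqrt2\,\|v\|_2},\qquad Z_i'=Z_i-a_i\gamma.$$

Then $\gamma$ is standard normal and independent of $(Z_1',Z_2')$.

The ratios $M_1/M_0$ and $M_2/M_0$ are moments of the $|Z_i|^2$ under the law tilted by $\gamma_+^{d+1}$. Tilting leaves the law of $(Z_1',Z_2')$ and its independence from $\gamma$ intact. It changes the law of $\gamma^2$ from chi-squared with one degree of freedom to chi-squared with $d+2$. So $E\gamma^2$ increases by $d+1$, and $\operatorname{Var}\gamma^2$ increases by $2(d+1)$.

We have

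$$|Z_i|^2=|a_i|^2\gamma^2+2\gamma\operatorname{Re}(\overline a_i\cdot Z_i')+|Z_i'|^2.$$

Under either law, the symmetry of $(Z_1',Z_2')$ gives

$$E|Z_i|^2=|a_i|^2E\gamma^2+E|Z_i'|^2,$$

$$\operatorname{Cov}(|Z_1|^2,|Z_2|^2)=|a_1|^2|a_2|^2\operatorname{Var}\gamma^2+4\Theta\,E\gamma^2+\operatorname{Cov}(|Z_1'|^2,|Z_2'|^2),$$

where

$$\Theta=E\big[\operatorname{Re}(\overline a_1\cdot Z_1')\operatorname{Re}(\overline a_2\cdot Z_2')\big]=\tfrac12R_{12}\operatorname{Re}(a_1\cdot\overline a_2)-|a_1|^2|a_2|^2.$$

Before tilting, this mean and covariance equal $dR_{ii}$ and $dR_{12}^2$. Therefore

$$\frac{M_1(s_i)}{M_0}=dR_{ii}+(d+1)|a_i|^2,$$

$$\frac{M_2(s_1,s_2)}{M_0}-\frac{M_1(s_1)M_1(s_2)}{M_0^2}=dR_{12}^2+2(d+1)\big\{R_{12}\operatorname{Re}(a_1\cdot\overline a_2)-|a_1|^2|a_2|^2\big\}.$$

These equations determine $\Gamma_v(s_1,s_2)=2\|v\|_2^2\operatorname{Re}(a_1\cdot\overline a_2)$ wherever $R_{12}\ne0$. That set is dense, since $R_{12}$ is real analytic in $(s_1,s_2)$ and is positive when $s_1=s_2\ne0$.

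By continuity and Proposition 2.2(ii), the orbit of $v$ is determined. Since $u_o=v_o$ and $u_e=v_e-v_e(1/2)$, so is the orbit of $u$. $\square$

## Appendix D. Additional proofs

**Proof of Lemma C.1.** (i) The functions $n^{-1/2}e^{i\lambda_kt}$ are orthonormal in $L^2(\nu_n)$. Apply (A.2) to $\phi(t/n)\sum_ka_k(2\pi nf(\lambda_k))^{-1/2}e^{i\lambda_kt}$.

(ii) By (i), both moments are bounded by $C\|\phi\|_\infty\|\psi\|_\infty$. The functions $e_x$ span a dense subspace of $C(I;\mathbb C)$. It is therefore enough to treat $\phi=e_x$ and $\psi=e_{x'}$ for fixed $x,x'$.

Write $\widehat V(\lambda)=\int e^{i\lambda t}V^j(t)\,\nu_n(dt)$. With integrals over $\mathbb R$ or $(-\pi,\pi]$, according to the sampling scheme,

$$E\,\widehat V(\lambda)\overline{\widehat V(\lambda')}=\int f(y)D(\lambda+y)D(\lambda'+y)\,dy,\qquad\int D(\lambda+y)D(\lambda'+y)\,dy=2\pi D(\lambda-\lambda').$$

The Fejér kernel $D^2/(2\pi n)$ is an approximate identity. The function $f$ is bounded, even, and uniformly continuous near $[3c,6c]$. Hence

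$$\int|f(y)-f(\lambda)|^2D(\lambda+y)^2\,dy=o(n)$$

uniformly for $\lambda\in[3c,6c]$. By Cauchy–Schwarz,

$$E\,\widehat V(\lambda)\overline{\widehat V(\lambda')}=2\pi f(\lambda)D(\lambda-\lambda')+o(n),$$

uniformly in such $\lambda$ and in all real $\lambda'$.

Take $\lambda=\lambda_k+2x/n$. For $\lambda'=\lambda_k+2x'/n$, we have $D(\lambda-\lambda')/n\to\sigma(x-x')$. For $\lambda'=-\lambda_k-2x'/n$, the value $D(\lambda-\lambda')$ is bounded. Since $f(\lambda)/f(\lambda_k)\to1$ uniformly, these two cases give the two limits in (C.1).

(iii) By (i) and duality, every square-integrable variable $Y$ satisfies

$$\sum_l\big|E[Y\xi_l^j(\psi)]\big|^2\le C\|\psi\|_\infty^2\,E|Y|^2.$$

Taking $Y=\xi_k^j(\phi)$ and its conjugate bounds the number of exceptional $l$ for fixed $\phi$ and $\psi$. By (i), the two moments are Lipschitz in $(\phi,\psi)\in\mathcal A^2$, uniformly in $n,k,l$. A finite net of $\mathcal A$ completes the proof. $\square$

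**Proof of Lemma C.2.** Consider the pair of functions

$$\Big(e_x,\ \frac{e_{x'}-e_x}{x'-x}\Big),$$

extended by $(e_x,2it\,e_x)$ when $x'=x$. It depends continuously on $(x,x')\in J^2$, and its two entries are always linearly independent. By Lemma C.1(ii), for large $n$ the vector

$$\Big(Z_k(x),\ \frac{Z_k(x')-Z_k(x)}{x'-x}\Big)\in\mathbb C^{2d}$$

has a uniformly bounded density, and so does $Z_k(x)$. For $a>0$, it follows that $P(|Z_k(x)|\le a)\le Ca^{2d}$ and

$$P\big(|Z_k(x)|\le a,\ |Z_k(x')|\le a\big)\le Ca^{2d}\min\Big(1,\frac a{|x-x'|}\Big)^{2d}.$$

The integral of the last bound over $J^2$ is at most $Ca^{2d+1}$.

Fix $\eta>0$. On the event $\{\Xi\le\varepsilon^{-\eta}\}$, use these bounds with $a^2=\varepsilon^{1-\eta}$. On its complement, use $E[\Xi\,1_{\{\Xi>\varepsilon^{-\eta}\}}]\le C_{p,\eta}\,\varepsilon^p$, which holds for every $p$. Taking $\eta$ small gives (C.2) and (C.3). $\square$

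**Proof of Lemma C.3.** Gaussian regression gives

$$(W_1,\dots,W_m,Y)=A_\Sigma\mathbf Z+B_\Sigma\zeta,$$

where $\zeta$ is standard normal and independent of $\mathbf Z$. The matrix $B_\Sigma$ is the nonnegative square root of the conditional covariance, and both matrices are continuous in $\Sigma$.

Substitute $Z_i=\sqrt{t_i}\,z_i$, with Jacobian $\prod_it_i^d$. The expectation becomes

$$E\int_{\mathbb C^{md}}p_\Sigma(\mathbf Z)\,P(Y)\prod_{i=1}^m\big(W_i-|z_i|^2\big)_+\,dz,$$

where $\mathbf Z$, $W_i$ and $Y$ are now functions of $(z,\zeta)$. The integrand is continuous in $(\Sigma,t_1,\dots,t_m)$, including at $t_i=0$.

Suppose that all $t_i\le1$ and that $\Sigma$ lies in a compact set of admissible covariances. Wherever the integrand is nonzero,

$$|z|^2\le\sum_iW_i\le C(|z|+|\zeta|),$$

so $|z|\le C(1+|\zeta|)$. On this region, the integrand is bounded by a polynomial in $|\zeta|$. By dominated convergence, the expression is jointly continuous in $(\Sigma,t_1,\dots,t_m)$ up to $t_1=\dots=t_m=0$. Its value there follows from

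$$\int_{\mathbb C^d}(w-|z|^2)_+\,dz=\frac{\pi^d\,w_+^{d+1}}{(d+1)!}.\qquad\square$$

## References

Akutowicz, E. J. (1956), On the determination of the phase of a Fourier integral, I, *Trans. Amer. Math. Soc.* 83, 179–192.

Andreanov, A. and Grebenkov, D. S. (2012), Time-averaged MSD of Brownian motion, *J. Stat. Mech.*, P07001.

Beinert, R. and Plonka, G. (2018), Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain, *Appl. Comput. Harmon. Anal.* 45, 505–525.

Bendory, T., Beinert, R. and Eldar, Y. C. (2017), Fourier phase retrieval: uniqueness and algorithms, arXiv:1705.09590.

Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Cantoni, A. and Butler, P. (1976), Eigenvalues and eigenvectors of symmetric centrosymmetric matrices, *Linear Algebra Appl.* 13, 275–288.

Deng, W. and Barkai, E. (2009), Ergodic properties of fractional Brownian–Langevin motion, *Phys. Rev. E* 79, 011112.

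Didier, G. and Zhang, K. (2017), The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments, *J. Time Ser. Anal.* 38, 395–416; arXiv:1507.06567.

Grebenkov, D. S. (2011), Probability distribution of the time-averaged mean-square displacement of a Gaussian process, *Phys. Rev. E* 84, 031124.

Hofstetter, E. (1964), Construction of time-limited functions with specified autocorrelation functions, *IEEE Trans. Inform. Theory* 10, 119–126.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

Kneller, G. R., Keiner, V., Kneller, M. and Schiller, M. (1995), nMOLDYN: a program package for a neutron scattering oriented analysis of molecular dynamics simulations, *Comput. Phys. Commun.* 91, 191–214.

Krapf, D. et al. (2018), Power spectral density of a single Brownian trajectory: what one can and cannot learn from it, *New J. Phys.* 20, 023029.

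Krapf, D. et al. (2019), Spectral content of a single non-Brownian trajectory, *Phys. Rev. X* 9, 011019.

Le Jan, Y. and Qian, Z. (2013), Stratonovich's signatures of Brownian motion determine Brownian sample paths, *Probab. Theory Related Fields* 157, 209–223.

Lohmann, A. W., Weigelt, G. and Wirnitzer, B. (1983), Speckle masking in astronomy: triple correlation theory and applications, *Appl. Opt.* 22, 4028–4037.

Mason, T. G. and Weitz, D. A. (1995), Optical measurements of frequency-dependent linear viscoelastic moduli of complex fluids, *Phys. Rev. Lett.* 74, 1250–1253.

Qian, H., Sheetz, M. P. and Elson, E. L. (1991), Single particle tracking. Analysis of diffusion and flow in two-dimensional systems, *Biophys. J.* 60, 910–921.
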